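# THE SAMPLE COMPLEXITY OF VOCABULARY AUDITS: CERTIFICATION BEFORE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A vocabulary audit asks whether a frozen binary decision is a function of $k$ named threshold atoms. We determine how many independent records are needed to answer this for an arbitrary population. Let the vocabulary have $M$ directions and rank $r\ge2$, and let $N$ be the largest number of cells that $k$ atoms can form. Suppose that $k$ is above an absolute constant and that $\alpha,\varepsilon$ are below another. Distinguishing optimal disagreement at most $\alpha$ from at least $\alpha+\varepsilon$ then takes $\sqrt{Nk}/\varepsilon+\alpha N/\varepsilon^2$ records, up to factors of $\log N$ and $\log(M/\varepsilon)$. For a fixed vocabulary and fixed small $\varepsilon$, exact representability is testable with $\Theta(k^{(r+1)/2})$ records, although learning the explanation requires $\Omega(k^r)$. Searching for a conflict-free interface attains this order, and no other test improves it. Estimating the best agreement within $\varepsilon$ takes $\Theta(N/(\varepsilon^2\log N))$ records, provided $k\log(eM/\varepsilon)\le N^{3/4}$. The bounds concern sample size, not running time.

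## 1 INTRODUCTION

An explanation of a learned predictor has two parts. An interface displays named facts about the input, and a readout maps those facts to the decision. Concept bottlenecks and rules over thresholded measurements have this form (Koh et al., 2020). If the interface merges inputs that the predictor treats differently, no readout can be faithful.

Anonymous (2027) proposes checking the interface first. That audit looks for a few named thresholds under which no cell contains opposite decisions. Its certificates are exact on the records examined, but the purpose of an explanation is to hold on other records too. The same paper shows that the empirical agreement ceiling can be badly optimistic until the sample is as large as the number of cells. It leaves open whether a smaller sample supports a population conclusion, and at what rate the ceiling can be estimated by an arbitrary procedure.

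The question decides whether auditing first saves any data. With two named measurements, $k$ cuts form about $k^2/4$ cells, and a learner must see most of the cells to label them. An auditor only needs evidence that correct labels exist. We show that order $k^{3/2}$ records are necessary and sufficient at a fixed small accuracy. At that sample size almost every cell is empty.

The answer has three parts. First, one statistic certifies all $k$-atom interfaces at once, including those selected on the audited records. Second, a parity construction hides the inconsistency of the cut positions until order $k$ informative pairs of records have been seen. Third, once a small disagreement is tolerated, a few mixed cells can imitate many. The two obstructions match the statistic up to logarithms for every finite vocabulary of rank at least two.

The setting is distribution-free sample-based testing (Goldreich et al., 1998). Blais et al. (2021) proved that testing is nearly as costly as learning for unions of intervals, halfspaces and decision trees, and polynomially cheaper for juntas and monotone functions. Later work treats support size (Ferreira Pinto & Harms, 2025; Wang, 2026) and halfspaces (Chen et al., 2026). The closest result is that of Beretta et al. (2025), who obtain the optimal sample size for testing $k$-juntas of Boolean features. Our upper bound at $\alpha=0$ follows their pattern of collisions and a union bound. A junta can hide which features matter, whereas our lower bound must work with only two features, both known. Har-Peled & Jones (2018) show that about $n^{2/3}$ lines separate $n$ random planar points. This suggests the exponent $3/2$ for the separability test, but does not constrain other tests.

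For one fixed interface, estimating agreement amounts to estimating an $L_1$ distance, where a logarithmic saving is known (Valiant & Valiant, 2011; Jiao et al., 2018). Our statistic and second obstruction are Fourier versions of the approximation and moment-matching methods of that literature (see also Wu & Yang, 2019). Sharply concentrated estimators of this kind appear in Acharya et al. (2017). Canonne et al. (2022) determined a comparable cost of tolerance for identity and closeness testing.

## 2 A POPULATION AUDIT HAS TWO COSTS

Let $P$ be the joint law of a feature vector $x\in\mathbb R^m$ and a decision in $\{\pm1\}$. Records are independent draws from $P$. A vocabulary $\mathcal W\subset\mathbb R^m\setminus\{0\}$ has $M$ directions spanning a space of dimension $r$. An *atom* is an indicator $\mathbf 1\{\langle w,x\rangle\ge t\}$ with $w\in\mathcal W$. An *interface* $A$ is a list of at most $k$ atoms, and its *cells* are the nonempty fibers of their joint reading. The least disagreement of a readout of $A$, and its optimum over interfaces, are

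$$D(A)=\sum_{\text{cells }E}\min_{y=\pm1}P(E\times\{y\}),\qquad D_k=\inf_A D(A).$$

Thus $1-D_k$ is the accuracy frontier $A_{\mathcal W}(k)$ of Anonymous (2027). When named hyperplanes have probability zero, a traceability budget $K\le k$ implies $D_k=0$.

Let $N$ be the largest number of cells of an interface. Proposition 16 of that paper gives

$$N\ge2^{\min(k,r)},\qquad N\ge k^2/4\ \ (r\ge2),\qquad (k/r)^r\le N\le(ek/r)^r\ \ (k\ge r).\tag{1}$$

Throughout, $c,C,k_0$ denote positive absolute constants whose values may change.

**Definition 1 (Audit complexity).** Let $n^\star(\alpha,\varepsilon)$ be the least number of records from which some randomized test accepts every $P$ with $D_k\le\alpha$ and rejects every $P$ with $D_k\ge\alpha+\varepsilon$, each with probability at least $2/3$.

**Theorem 2 (Sample complexity of an audit).** *For every finite vocabulary of rank $r\ge2$, every $k\ge k_0$, $0\le\alpha\le c$ and $0<\varepsilon\le c$,*

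$$\frac{cH}{\log N}\le n^\star(\alpha,\varepsilon)\le CH\log\frac{eM}{\varepsilon},\qquad H=\frac{\sqrt{Nk}}{\varepsilon}+\frac{\alpha N}{\varepsilon^2}.$$

The first term is the cost of testing exact representability. The second is the cost of tolerance. In the following regimes the logarithms are also determined.

**Corollary 3 (Exact orders).** *Let $r\ge2$, $k\ge k_0$ and $0<\varepsilon\le c$.*

*(i) Fix $\mathcal W$, $\varepsilon$ and $\tau>0$, and let $k\to\infty$. Then $n^\star(0,\varepsilon)=\Theta(k^{(r+1)/2})$ and*

$$n^\star(k^{-\tau},\varepsilon)=\begin{cases}\Theta(k^{(r+1)/2}),&\tau\ge(r-1)/2,\\ \Theta(k^{r-\tau}/\log k),&\tau<(r-1)/2.\end{cases}$$

*(ii) If $k\log(eM/\varepsilon)\le N^{3/4}$, estimating $D_k$ within $\varepsilon$, with probability $2/3$ for every $P$, takes $\Theta(N/(\varepsilon^2\log N))$ records. The implied constants are absolute.*

Table 1: Records required for a fixed vocabulary of rank $r\ge2$ and fixed small $\varepsilon$. The last row follows from Ehrenfeucht et al. (1989), since the readouts of one interface shatter $N$ points.

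| Task | Records |
|---|---|
| Test exact representability with $k$ atoms | $\Theta(k^{(r+1)/2})$ |
| Estimate the best agreement with $k$ atoms | $\Theta(k^r/\log k)$ |
| Learn the decision, given that $k$ atoms suffice | $\Omega(k^r)$ |

## 3 ONE STATISTIC CERTIFIES EVERY INTERFACE

For a failure probability $\delta$, put

$$L=k\log(eM/\varepsilon)+\log(1/\delta),\qquad\gamma=\min(1,\alpha/\varepsilon).$$

**Theorem 4 (Simultaneous certificate).** *Let $\mathcal W$ be any finite vocabulary, $k\ge1$, $\alpha\in[0,1/2]$ and $\varepsilon,\delta\in(0,1/2]$. A procedure using at most*

$$C\left[\frac{\sqrt{NL}}{\varepsilon}+\frac{(\alpha+\varepsilon)L}{\varepsilon^2}+\frac{\alpha N}{\varepsilon^2\log(e+\gamma^2N/L)}\right]\tag{2}$$

*records marks every interface as passing or failing. With probability at least $1-\delta$:*

*(i) every $A$ with $D(A)\ge\alpha+\varepsilon$ fails;*

*(ii) every $A$ with $D(A)\le\alpha$ passes, and some interface passes if $D_k\le\alpha$;*

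*(iii) when $\alpha=1/2$, the procedure also returns $D_k$ within $\varepsilon$.*

Call an interface *conflict-free* if none of its cells contains records with opposite decisions.

**Corollary 5 (Zero sample conflict generalizes).** *Given $C(\sqrt{NL}+L)/\varepsilon$ records, with probability at least $1-\delta$ every conflict-free interface has $D(A)<\varepsilon$.*

If $D_k=0$, a conflict-free interface exists almost surely. The test that accepts exactly when one exists therefore attains the order in Corollary 3(i) at $\alpha=0$.

For positive tolerance we modify the conflict count. A cell with $p$ positive and $q$ negative records ordinarily contributes $\min(p,q)$. The replacement below has roughly the bias of a sample $\omega^2$ times larger. It still vanishes on pure cells, so its fluctuations are small when conflicts are rare.

**Lemma 6 (Amplified conflict count).** *For each $\omega\ge1$ there is $h:\mathbb Z_{\ge0}^2\to\mathbb R$ with the following properties, where $B=e^{C\omega^2}$. Let $X,Y$ be independent Poisson variables with means $a,b$, and put $\mu=\min(a,b)$ and $f=\mathbb Eh(X,Y)$. Then*

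*(i) $|h(p,q)-\min(p,q)|\le B\sqrt{\min(p,q)}$;*

*(ii) $c\min(\mu,\omega^2ab)\le f\le C\mu$;*

*(iii) $|f-\mu|\le C\sqrt\mu/\omega$;*

*(iv) $\mathbb E e^{\lambda(h(X,Y)-f)}\le e^{C\lambda^2B^2f}$ for $|\lambda|\le1/(4B)$.*

The proofs are in Appendix B.

## 4 TWO MECHANISMS OF UNDETECTABLE FAILURE

A test need not wait for a sample that no interface separates. It may use any statistical trace of failure. The next two theorems limit all such tests.

**Theorem 7 (Hidden inconsistency of cuts).** *Let $r\ge2$, $k\ge k_0$, $0\le\alpha\le c$ and $0<\varepsilon\le c$. Then $n^\star(\alpha,\varepsilon)\ge c\sqrt N/\varepsilon$. If also $k\ge Cr^2$, then*

$$n^\star(\alpha,\varepsilon)\ge c\sqrt{Nk}/\varepsilon.$$

In the construction, a third of the cuts each occupy one of two nearby positions. Order $N$ pairs of points sit where two such cuts cross. Observing both points of a pair reveals only the parity of the two positions. A representable decision has consistent parities, while random parities force constant disagreement. The two cases look identical until the observed pairs form a cycle. This last step is the cycle argument used by Goldreich & Ron (2002) for bipartiteness.

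**Theorem 8 (Hidden mixing of cells).** *For every finite vocabulary, $k\ge k_0$, $0\le\alpha\le c$ and $0<\varepsilon\le c$,*

$$n^\star(\alpha,\varepsilon)\ge\frac{c\,\alpha N}{\varepsilon^2\log N}.$$

Here the best interface is known, and only the label masses within its cells are hidden. Appendices C and D contain the proofs.

## 5 WHAT THE BOUNDS ESTABLISH

A passed audit certifies that an accurate readout exists. It does not supply that readout, and Table 1 shows that it often cannot.

The procedure in Theorem 4 enumerates interfaces. At $\alpha=0$, polynomial time is available with a larger budget. Linear-programming rounding finds a conflict-free interface with at most $Mk$ atoms whenever one with $k$ atoms exists (Călinescu et al., 2005; Anonymous, 2027, Proposition 14). Corollary 5 applies at budget $Mk$ and, for a fixed vocabulary, requires the same order of records.

The lower bounds use finitely supported laws, but they also hold for features with a density. Add a small independent continuous perturbation to $x$. The laws to be accepted keep their disagreement, because their points lie in open cells. For the other laws $D_k$ cannot fall, because fixing the perturbation only translates the atoms.

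All bounds are worst-case over $P$, and a particular population may be much easier. We do not close the logarithmic gaps of Theorem 2 for all parameters, and we do not address the sharp rate in rank one.

## 6 CONCLUSION

Representability can be certified with polynomially fewer records than a readout can be learned. For vocabularies of rank at least two, the cost is the geometric mean of the cell count and the budget, divided by the accuracy, up to logarithms. Tolerance erodes this advantage, and estimating the whole agreement ceiling retains only a logarithmic saving.

## A DEDUCTION OF THEOREM 2 AND COROLLARY 3

Take $\delta=1/3$ in Theorem 4 and accept when some interface passes. Since $k\le N$, expression (2) is at most $CH\log(eM/\varepsilon)$.

Theorems 7 and 8 give the lower bound of Theorem 2 when $k\ge Cr^2$. Otherwise (1) gives $\sqrt k\le C\min(k,r)\le C\log N$, and the bound $c\sqrt N/\varepsilon$ suffices for the first term.

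In Corollary 3(i), $N=\Theta(k^r)$ and $L=\Theta(k)$. If $\alpha=0$ or $\tau\ge(r-1)/2$, then (2) is $O(k^{(r+1)/2})$, which matches Theorem 7. Otherwise $\gamma^2N/L=\Theta(k^{r-1-2\tau})$, so (2) is $O(k^{r-\tau}/\log k)$, which matches Theorem 8.

In part (ii), the hypothesis makes (2) at $\alpha=1/2$ of order $N/(\varepsilon^2\log N)$. Conversely, an $\varepsilon$-accurate estimator gives a test with gap $3\varepsilon$. Apply Theorem 8 with constant $\alpha$. □

## B PROOFS OF THE UPPER BOUNDS

### B.1 Poisson inversion

**Lemma 9.** *Let $f$ be entire on $\mathbb C^2$ and put $h(p,q)=\partial_a^p\partial_b^q(e^{a+b}f)(0,0)$. Then $\mathbb Eh(X,Y)=f(a,b)$ for independent Poisson variables with means $a,b$. If $p,q,\omega\ge1$ and*

$$|f(z^2,z'^2)-\mu|\le\beta e^{\omega(|z-\sqrt p|+|z'-\sqrt q|)}\quad\text{on }\mathbb C^2,$$

*then $|h(p,q)-\mu|\le\beta e^{C\omega^2}$.*

*Proof.* The first claim is the Taylor expansion of $e^{a+b}f$. Subtracting $\mu$ from $f$ subtracts it from $h$, so take $\mu=0$. Apply Cauchy's formula on $|a|=p$, $|b|=q$. For $a=pe^{i\theta}$, choose $z=\sqrt p\,e^{i\theta/2}$, so that $|z-\sqrt p|\le\sqrt p|\theta|/2$. The resulting bound is $\beta$ times two factors, the first being

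$$\frac{p!}{2\pi p^p}\int_{-\pi}^{\pi}e^{p\cos\theta+\omega\sqrt p|\theta|/2}\,d\theta\le\int_{\mathbb R}e^{-2u^2/\pi^2+\omega|u|/2}\,du\le e^{C\omega^2}.$$

Here we used $p!\le e\sqrt p\,(p/e)^p$ and $1-\cos\theta\ge2\theta^2/\pi^2$. The second factor is bounded in the same way. □

### B.2 Proof of Lemma 6 (Amplified conflict count)

Let $\kappa$ be the probability density proportional to $(\sin z/z)^4$, and let $\chi(z)=1-(\sin z/z)^2$. Define

$$\Phi(z,z')=\iint\min(u^2,v^2)\,\omega^2\kappa(\omega(z-u))\,\kappa(\omega(z'-v))\,du\,dv,$$

$$f(z^2,z'^2)=\chi(\omega z)\,\chi(\omega z')\,\Phi(z,z').$$

The right side is entire and even in each variable, so it defines an entire function $f$. Let $h$ be given by Lemma 9.

Fix $a,b\ge0$ and write $z=\sqrt a+\zeta$, $z'=\sqrt b+\zeta'$. The inequality $|\sin z/z|\le2e^{|\operatorname{Im}z|}/(1+|z|)$ gives

$$|\kappa(\omega(z-u))|\le\frac{Ce^{8\omega|\zeta|}}{(1+\omega|u-\sqrt a|)^4},\qquad|1-\chi(\omega z)|\le\frac{4e^{4\omega|\zeta|}}{(1+\omega\sqrt a)^2}.$$

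Also $|\min(u^2,v^2)-\mu|\le2\sqrt\mu\,d+d^2$, where $d=|u-\sqrt a|+|v-\sqrt b|$. The kernel in $\Phi$ integrates to one for complex arguments too, by analytic continuation. Integrating these bounds controls $\Phi-\mu$. Writing $f-\mu=\chi\chi(\Phi-\mu)+\mu(\chi\chi-1)$ then gives

$$|f(z^2,z'^2)-\mu|\le C\left(\frac{\sqrt\mu}{\omega}+\frac1{\omega^2}\right)e^{12\omega(|\zeta|+|\zeta'|)}.\tag{3}$$

*Part (i).* For $p,q\ge1$, apply (3) at $(a,b)=(p,q)$ and use Lemma 9. Since $f$ vanishes on both axes, so does $h$.

*Part (ii).* On the real line, $\chi(u)$ is within constant factors of $\min(1,u^2)$. For independent $Z,Z'$ with density $\kappa$,

$$\Phi(\sqrt a,\sqrt b)=\mathbb E\min\{(\sqrt a+Z/\omega)^2,(\sqrt b+Z'/\omega)^2\}.$$

This is at most $C(\mu+\omega^{-2})$. The event $Z,Z'\ge1$ shows that it is at least $c(\mu+\omega^{-2})$. Hence $f(a,b)$ is within constant factors of $\mu\min(1,\omega^2\max(a,b))=\min(\mu,\omega^2ab)$.

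*Part (iii).* Use (3) at $\zeta=\zeta'=0$ when $\mu\ge\omega^{-2}$, and part (ii) otherwise.

*Part (iv).* Symmetrization and convexity give, for any integrable $V$ and any constant $v_0$,

$$\mathbb Ee^{\lambda(V-\mathbb EV)}\le\mathbb E\cosh(2\lambda(V-v_0)).\tag{4}$$

Put $U=\min(X,Y)$ and $\nu=\min(\mu,ab)$. Then $\mathbb EU\le\nu$, because $U\le X,Y,XY$. Also $\nu\le Cf$ by part (ii). We claim that

$$\mathbb Ee^{\lambda(U-\mathbb EU)}\le e^{C\lambda^2\nu}\qquad(|\lambda|\le1).\tag{5}$$

Assume $a\le b$. If $b\le1$, then $\nu=ab$ and

$$\mathbb E\cosh(2\lambda U)\le1+2\lambda^2\,\mathbb E[U^2e^{2U}]\le1+2\lambda^2\,\mathbb E[Xe^X]\,\mathbb E[Ye^Y]\le1+C\lambda^2ab.$$

If $b>1$, then $\nu=a$. Thin $Y$ to a Poisson variable $Y'\le Y$ of mean $a$. Since $\min(X,Y')\le U\le X$,

$$\mathbb E\cosh(2\lambda(U-a))\le\big(\mathbb E\cosh(2\lambda(X-a))\big)^2\le e^{C\lambda^2a}.$$

In both cases (4) proves (5).

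The remainder $V=h(X,Y)-U$ has $V^2\le B^2U$. By (4) and (5), whenever $2\lambda^2B^2\le1$,

$$\mathbb Ee^{\lambda(V-\mathbb EV)}\le\mathbb Ee^{2\lambda^2B^2U}\le e^{C\lambda^2B^2\nu}.$$

Cauchy–Schwarz combines this bound with (5). □

### B.3 Proof of Theorem 4 (Simultaneous certificate) and Corollary 5

*Finitely many types.* Draw $n_0=\lceil C_0L/\varepsilon\rceil$ pilot records. Their projections on a direction $w$ split the line into open gaps, two of them unbounded. Each gap defines a slab in $\mathbb R^m$. A *type* is a set of at most $k$ slabs. The number of types is at most

$$G=\big(eM(n_0+1)/k\big)^k,\qquad\log G\le(2+\log2C_0)L.$$

We claim that, with probability at least $1-\delta/3$, every type covers mass at most $\varepsilon/2$. The argument is sample compression (Littlestone & Warmuth, 1986). A type is specified by its set of left endpoints and its set of right endpoints. Each endpoint is a direction together with a pilot index or infinity, so there are at most $G^2$ specifications. For a fixed specification, the region depends on at most $2k$ records, and all other pilot records must avoid it. The failure probability is therefore at most $G^2e^{-\varepsilon(n_0-2k)/2}\le\delta/3$, for large $C_0$. Condition on the claim.

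Assign an atom with threshold $t$ to the gap $(v,v')$ in its direction with $v<t\le v'$. This assigns a type to each interface $A$. Outside the slabs of that type, the partition into cells depends only on the type. Let $\bar D$ be the sum of the minority masses of these trimmed cells. There are at most $N$ such cells, and

$$D(A)-\varepsilon/2\le\bar D\le D(A).\tag{6}$$

It suffices to pass all types with $\bar D\le\alpha$ and fail all types with $\bar D\ge\alpha+\varepsilon/2$. An interface receives the mark of its type. If $D_k\le\alpha$, some type has $\bar D\le\alpha$, because there are finitely many types.

*The statistic.* Let $n$ be a large constant multiple of the bracket in (2). Draw a Poisson number of fresh records with mean $n$. This number exceeds $2n$ with probability at most $\delta/3$, in which case we stop and count a failure.

For each type, let $T$ be the sum of $h$ over the label counts of its trimmed cells. These counts are independent Poisson variables. Put $S=n\bar D$ and $\bar T=\mathbb ET$. Lemma 6 gives

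$$|\bar T-S|\le\frac{C\sqrt{NS}}{\omega},\qquad c\min\Big(S,\frac{\omega^2S^2}{N}\Big)\le\bar T\le CS.\tag{7}$$

The first bound uses Cauchy–Schwarz. The lower bound uses $\min(\mu,\omega^2ab)\ge\omega^2\mu^2/(1+\omega^2\mu)$ and convexity of the latter function. Lemma 6(iv) and a union bound show that, with probability at least $1-\delta/3$, all types satisfy

$$|T-\bar T|\le CB\big(\sqrt{\bar TL}+L\big).\tag{8}$$

*Choice of $\omega$.* Put $Q=e+\gamma^2N/L$ and $\omega^2=\max(1,c\log Q)$, with $c$ so small that $B^2\le CQ^{1/4}$. Then

$$B^2\le C\Big(1+\frac{\gamma\sqrt{N/L}}{\log Q}\Big),\qquad B^2L\le C\Big(L+\frac N{\log Q}\Big).$$

Since $\gamma\le\min(1,\alpha/\varepsilon)$, the choice of $n$ ensures

$$n\varepsilon\ge C_2B^2L,\qquad n\varepsilon\ge C_2B\sqrt{NL},\qquad n\varepsilon^2\ge C_2\alpha\Big(\frac N{\omega^2}+B^2L\Big),\tag{9}$$

where the constant $C_2$ may be as large as we wish.

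*Small tolerance, $\alpha\le c_1\varepsilon$.* By (7), types with $\bar D\ge\alpha+\varepsilon/2$ have

$$\bar T\ge T_*:=c\min(n\varepsilon,\omega^2n^2\varepsilon^2/N).$$

Types with $\bar D\le\alpha$ have $\bar T\le Cn\alpha\le T_*/12$, by (9), if $c_1$ is small and $C_2$ is large. By (8) and (9),

$$|T-\bar T|\le\bar T/2+CB^2L\le\bar T/2+T_*/12.$$

Passing exactly when $T\le T_*/3$ is therefore correct.

*Large tolerance, $\alpha>c_1\varepsilon$.* Equations (7) and (8) give $|T-S|\le C\sqrt S(\sqrt N/\omega+B\sqrt L)+CBL$. Take $C_2$ large in terms of $c_1$. Then (9) yields

$$|T/n-\bar D|\le\frac\varepsilon{16}\Big(1+\sqrt{\frac{\bar D}{\alpha+\varepsilon}}\Big)\le\frac\varepsilon8+\frac{(\bar D-\alpha-\varepsilon)_+}{16}.$$

Passing exactly when $T/n\le\alpha+\varepsilon/4$ is therefore correct. When $\alpha=1/2$, every type has $\bar D\le\alpha$. By (6), the minimum of $T/n$ over types is then within $\varepsilon$ of $D_k$. This proves the theorem.

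A conflict-free interface has $T=0$ by Lemma 6(i), so it passes. Taking $\alpha=0$ proves Corollary 5. □

## C PROOF OF THEOREM 7 (HIDDEN INCONSISTENCY OF CUTS)

### C.1 Counting, padding and the first bound

Call an index set of a list of directions *independent* if its directions are linearly independent. We use two standard facts.

- A family of binary vectors has at most as many members as it has shattered index sets (Pajor, 1985). Atoms with dependent directions are not shattered (Anonymous, 2027, proof of Proposition 16(ii)). Hence an interface has at most as many cells as independent sets.
- For generic thresholds, a subfamily of the hyperplanes intersects exactly when its index set $I$ is independent. The other hyperplanes then cut that intersection into as many relatively open regions as there are independent supersets of $I$ (Zaslavsky, 1975).

Thus $N$ is the largest number of independent sets of a list of $k$ directions from $\mathcal W$. There are also points $z_0,\dots,z_{N-1}$ in distinct open cells of one interface.

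Given a law $P'$, a labeled point $(z,y)$ and $\theta\le1-2\alpha$, define the *padded* law

$$P=\theta P'+\alpha\delta_{(z,1)}+\alpha\delta_{(z,-1)}+(1-\theta-2\alpha)\delta_{(z,y)}.$$

Then $D_k(P)\ge\alpha+\theta D_k(P')$. If some readout of an interface is exact for $P'$ and labels $z$ by $y$, then $D_k(P)=\alpha$.

Let the features under $P'$ be uniform on $z_1,\dots,z_{N-1}$, and pad at $(z_0,1)$ with $\theta=2\varepsilon$. Giving each point a fixed random label makes $D_k(P)=\alpha$. Giving each record a fresh fair label makes $D_k(P)\ge\alpha+\varepsilon$. Samples of size $n$ from the two cases agree in law unless some $z_i$ with $i\ge1$ repeats. That has probability at most $n^2\theta^2/(N-1)$, which proves $n^\star\ge c\sqrt N/\varepsilon$.

From now on $k\ge Cr^2$ and $s=\lfloor k/3\rfloor$.

### C.2 Many disjoint crossings

Take a list of $k$ directions with $N$ independent sets. A random sublist of length $s$ contains a given independent set of size $j\le r$ with probability at least $((s-r)/k)^j\ge3^{-j}/2$. Hence there is a list $w_1,\dots,w_s$ with

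$$\sum_{I'\text{ independent}}3^{|I'|}\ge N/2.\tag{10}$$

The sum counts the independent sets of the list in which each $w_i$ appears three times. We also have, for $i\ne j$,

$$\sum_{I'\text{ independent},\ I'\ni i,j}3^{|I'|}\le CNr^2/k^2.\tag{11}$$

To see this, fix one copy each of $w_i$ and $w_j$ in the tripled list. One ninth of the sum counts the independent sets containing both copies. Delete $2\ell$ other entries at random, where $\ell=\lfloor k/(8r)\rfloor$. Each such set survives with probability at least $1/2$. Insert $\ell$ new copies of $w_i$ and $\ell$ of $w_j$. Every surviving set gives $\ell^2$ distinct independent sets of the new list, which has at most $N$ in total. This proves (11).

Choose generic thresholds $t_i$, and let $H_i=\{x:\langle w_i,x\rangle=t_i\}$. A *face* with index set $I$ is one of the regions of $\bigcap_{i\in I}H_i$ described in C.1. A *chamber* is a face together with a sign pattern in $\{\pm1\}^I$. It is *deep* if $|I|\ge\max(2,r/4)$.

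Chambers are counted by triples consisting of an independent $I'$, a subset $I\subseteq I'$ and a pattern on $I$. Each $I'$ contributes $3^{|I'|}$ triples, among which $|I|$ has the law $\operatorname{Bin}(|I'|,2/3)$. Sets with $|I'|\le r/2$ contribute at most $(2ek/r)^{r/2}\le N/8$, by (1). For every other $I'$, a fraction at least $4/9$ of its triples is deep. By (10), there are at least $N/6$ deep chambers. By (11),

$$\text{at most }CNr^2/k^2\le CN/k\text{ chambers have }I\supseteq\{i,j\}.\tag{12}$$

A *square on $\{i,j\}$* consists of four deep chambers of one face whose patterns agree outside $\{i,j\}\subseteq I$. Give it weight $1/\binom{|I|}2\le C/r^2$. The squares through a deep chamber have total weight one, so all squares together weigh at least $N/24$. By (12), the squares on a given pair weigh at most an integer $\Delta\le CN/k^2$.

Take a maximal family of disjoint squares with at most $\Delta$ on each pair, and let $J$ be its size. Every square either meets a chosen square or lies on a pair that already has $\Delta$ chosen squares. The total weight is thus at most $4J+J$. Consequently

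$$J\ge N/120,\qquad\Delta\le CN/k^2.\tag{13}$$

### C.3 Two random laws

Choose an *anchor* point in each face with $|I|\ge2$. Choose also one anchor on each $H_i$ and off the other hyperplanes; its index set is $\{i\}$. Generic choices of thresholds and anchors ensure two properties for every $w\in\mathcal W$.

- (G1) Consider the independent sets $I$ for which $w=\sum_{i\in I}\lambda_iw_i$ with all $\lambda_i\ne0$. The numbers $\sum_{i\in I}\lambda_it_i$ are distinct for distinct $I$.
- (G2) If $\langle w,\cdot\rangle$ is nonconstant on the face containing an anchor, its value at that anchor differs from its value at every other anchor.

For small $\eta>0$, define the offsets $o_i(x)=(\langle w_i,x\rangle-t_i)/\eta$. For $\xi\in\{\pm1\}^s$, let $A_\xi$ have three atoms in each direction $w_i$, at offsets $-2$, $\xi_i/2$ and $2$. It uses $3s\le k$ atoms.

The support has two kinds of points, each within $O(\eta)$ of its anchor.

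*Guards.* Near the anchor on $H_i$, place four collinear points with $o_i=-3,-1,1,3$. Consecutive points form three *guard pairs*. Label each guard by the parity of its reading under $A_\xi$. This label does not depend on $\xi$, and each guard pair has opposite labels.

*Twins.* For each chosen square $\sigma$, on $\{i,j\}$ say, draw independent fair *orientations* $\beta_{\sigma i},\beta_{\sigma j}\in\{\pm1\}$. Near the anchor of its face place $x_\sigma$ and $x'_\sigma$, with $(o_i,o_j)=(0,0)$ and $(\beta_{\sigma i},\beta_{\sigma j})$ respectively. Their other offsets indexed by $I$ equal the common signs of the square. Such points exist because $I$ is independent.

Give half the mass uniformly to guards and half uniformly to twin points. Label each $x_\sigma$ by an independent fair sign $y_\sigma$.

- In the *planted law*, draw $\xi$ uniformly and label $x'_\sigma$ by $y_\sigma\beta_{\sigma i}\beta_{\sigma j}\xi_i\xi_j$.
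- In the *null law*, label $x'_\sigma$ by another independent fair sign.

For small $\eta$, the reading of a twin point under $A_\xi$ identifies its face and a chamber of its square. Twins of different squares therefore occupy different cells. They share no cell with a guard, since a guard has at most one offset in $(-2,2)$.

The points $x_\sigma,x'_\sigma$ share a cell exactly when $\xi_i=-\beta_{\sigma i}$ and $\xi_j=-\beta_{\sigma j}$. Their planted labels then agree. Hence $A_\xi$ has an exact readout for the planted law.

### C.4 The null law is far from every interface

An atom *separates* a pair if it takes different values on its two points. Fix an atom with direction $w$. For small $\eta$, the guard pairs and twins that it separates have anchors with a common value of $\langle w,\cdot\rangle$. By (G1) and (G2), one of the following holds.

1. The function $\langle w,\cdot\rangle$ is nonconstant on the face of an involved anchor, which is then the only one involved. The atom separates either a single guard pair, by collinearity, or only twins of a single face.
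2. The index sets of all involved anchors contain two common indices. The atom separates no guard pair.
3. The direction $w$ is parallel to some $w_i$, and all involved anchors lie on $H_i$. The atom is a monotone function of $o_i$. It separates at most one guard pair, and only twins whose square is on a pair containing $i$. If it separates any twins, it separates the middle guard pair of $i$, and those twins all have the same orientation at $i$.

By (12) and (13), every atom separates at most one guard pair and at most $CN/k$ twins.

For fixed $\xi$, the number of twins that share a cell of $A_\xi$ and have opposite null labels is $\operatorname{Bin}(J,1/8)$. It is at least $J/16$ for all $\xi$, except with probability $2^se^{-J/64}\le1/100$. Here we used $J\ge k^2/480$. Assume this event.

Suppose an interface leaves $d$ guard pairs unseparated. Choose one of its atoms for each of the other $3s-d$ guard pairs. These atoms are distinct, so at most $d+2$ atoms remain. By the three cases, there is a $\xi$ such that $A_\xi$ separates every twin pair separated by the chosen atoms.

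Any readout therefore errs on at least $d/3$ guards and on at least $J/16-C(d+2)N/k$ twin points. If $d\le ck$, the latter number is at least $J/32$. Otherwise a constant fraction of the guards is misclassified. Thus the null law has $D_k\ge c_0$ for an absolute constant $c_0>0$.

### C.5 The samples are indistinguishable

Pad both laws at one labeled guard, with $\theta=\varepsilon/c_0$. The planted law has $D_k=\alpha$. The null law has $D_k\ge\alpha+\varepsilon$ with probability at least $0.99$.

The orientations and the $n$ sampled feature vectors have the same joint law in both cases, and are independent of $\xi$. Form a multigraph on $\{1,\dots,s\}$ with an edge $ij$ for every square on $\{i,j\}$ whose two points were both sampled.

If this multigraph is a forest, the products $\xi_i\xi_j$ on its edges are independent fair signs. The labels of the distinct sampled twin points are then independent and fair under both laws. The total variation distance between the samples is therefore at most the probability of a cycle, counting parallel edges as a cycle.

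There are at most $(s\Delta)^\ell$ possible cycles of length $\ell$. Each requires $2\ell$ specified points, each of mass $\theta/(4J)$. The probability of a cycle is thus at most $\sum_{\ell\ge2}\rho^\ell$, where by (13)

$$\rho=s\Delta\Big(\frac{n\theta}{4J}\Big)^2\le\frac{Cn^2\varepsilon^2}{Nk}.$$

For $n\le c\sqrt{Nk}/\varepsilon$ the sum is below $1/10$, and no test meets Definition 1. □

## D PROOF OF THEOREM 8 (HIDDEN MIXING OF CELLS)

### D.1 High frequencies are invisible to Poisson counts

Write $\pi_p(a)=e^{-a}a^p/p!$.

**Lemma 10.** *Let $\omega\ge1$, and let $\psi$ be a finite signed measure on $\mathbb R$ whose Fourier transform vanishes on $[-\omega,\omega]$. Then*

$$\sum_{p\ge0}\Big|\int\pi_p(x^2)\,\psi(dx)\Big|\le C\|\psi\|e^{-c\omega^2}.$$

*Proof.* The left side equals $\int g\,d\psi$, where $g(z)=\sum_p\pm\pi_p(z^2)$ with suitable signs. This entire function satisfies $|g(z)|\le e^{|z|^2-\operatorname{Re}z^2}=e^{2(\operatorname{Im}z)^2}$. Cauchy's estimate with radius $\sqrt d$ gives $|g^{(d)}|\le(e^2\sqrt d)^d$ on $\mathbb R$.

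We now use the classical argument for Bohr's inequality. Choose a smooth $\hat u$ equal to $1/(i\xi)$ for $|\xi|\ge1$. It and its derivative are square integrable, so $u\in L^1$. Put $u_\omega(x)=u(\omega x)$. Comparing Fourier transforms shows that $\psi$ is the $d$th distributional derivative of $\psi*u_\omega^{*d}$. Since each derivative of $g$ is bounded, integration by parts gives

$$\Big|\int g\,d\psi\Big|\le\|\psi\|\big(e^2\|u\|_1\sqrt d/\omega\big)^d.$$

Take $d=\lfloor c\omega^2\rfloor$. □

### D.2 Reduction to two priors

Assume $\alpha>0$. Use the points $z_0,\dots,z_{N-1}$ from C.1, and put $S=N-1$ and $\omega^2=C\log N$. Let a measure $\Lambda$ give masses $a_i,b_i$ to the two labels at $z_i$, and let $P=\Lambda/|\Lambda|$. One interface separates all the points, so

$$D_k=\frac1{|\Lambda|}\sum_{i=0}^{S}\min(a_i,b_i).$$

The pair $(a_0,b_0)$ will be fixed. The other pairs will be drawn independently from a prior $\Pi_0$ or $\Pi_1$. For $n=c'\alpha N/(\varepsilon^2\omega^2)$, we arrange the following.

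- (a) The two mixtures of Poisson count pairs are within total variation $1/(100N)$.
- (b) With probability at least $0.97$, we have $|\Lambda|\ge9n$, and $D_k\le\alpha$ under $\Pi_0$, respectively $D_k\ge\alpha+\varepsilon$ under $\Pi_1$.

These imply $n^\star>n$. Indeed, suppose $1\le n^\star\le n$. A Poisson sample of intensity $\Lambda$ consists of a Poisson number of draws from $P$. When $|\Lambda|\ge9n$, that number is at least $n$ with probability $0.99$. By (b), running the test would distinguish the priors with advantage above $1/4$. By (a), the advantage is at most $1/100$.

### D.3 Large tolerance

Suppose $\alpha\ge C_1\varepsilon$. Fix a nonzero real even Schwartz function $\psi$ with $\hat\psi\ge0$ supported in $1<|\xi|<2$. Its polynomial moments vanish, while

$$\int|x|\psi(x)\,dx=-\frac1\pi\int\frac{\hat\psi(\xi)}{\xi^2}\,d\xi<0.$$

Let $Z_0$ and $Z_1$ have densities proportional to its negative and positive parts. They have equal moments, and $\mathbb E|Z_0|>\mathbb E|Z_1|$. Put $\lambda=n\alpha/S$, and let $\Pi_j$ be the law of

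$$a=(\sqrt\lambda+Z_j/\omega)^2,\qquad b=\lambda.$$

Lemma 10 gives (a).

We have $\lambda\omega^2\ge c'C_1^2$. After choosing $c'$ below, we take $C_1$ so that this is a large constant. Let $\mu_j=\mathbb E_{\Pi_j}\min(a,b)$. Since

$$\min(a,b)=\frac{a+b}2-\frac{\sqrt\lambda\,|Z_j|}\omega+O(Z_j^2/\omega^2),$$

the gap $\Gamma=S(\mu_1-\mu_0)$ is at least $cS\sqrt\lambda/\omega$. For small $c'$ this is at least $40n\varepsilon$. Also $\Gamma\le S\lambda=n\alpha$.

Set $a_0=10n\alpha-S\mu_0-\Gamma/4\ge0$, and choose $b_0$ so that $\mathbb E|\Lambda|=10n$. The same $b_0$ serves both priors, and $b_0\ge a_0$ because $\alpha$ is small.

Both $a$ and $\min(a,b)$ have variance at most $C\lambda/\omega^2$. Hence $|\Lambda|$ and $\sum_i\min(a_i,b_i)$ have standard deviation at most $C\Gamma/\sqrt S$. For $k\ge k_0$, both lie within $\Gamma/8$ of their means with probability at least $0.99$. On this event $9n\le|\Lambda|\le11n$.

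Under $\Pi_0$, the sum of minima is then at most $10n\alpha-\Gamma/8\le\alpha|\Lambda|$. Under $\Pi_1$, it is at least $10n\alpha+5\Gamma/8\ge(\alpha+\varepsilon)|\Lambda|$. This proves (b).

### D.4 Small tolerance

Suppose $\alpha<C_1\varepsilon$, and choose a new constant $c'$, small in terms of $C_1$. Put

$$\lambda=80n(\alpha+\varepsilon)/S,\qquad t=\lambda\omega^2\le160c'(1+C_1)\alpha/\varepsilon.$$

In particular $t$ is small. Fix a real even Schwartz function $\phi$ with $\hat\phi=1$ on $[-1,1]$, and let $\phi_\omega(x)=\omega\phi(\omega x)$. Define

$$\vartheta=\tfrac12(\delta_{\sqrt\lambda}+\delta_{-\sqrt\lambda})-\delta_0,\qquad\tilde\vartheta=\vartheta*\phi_\omega.$$

By Taylor's theorem, the density of $\tilde\vartheta$ is at most $Ct\omega(1+\omega|x|)^{-4}$ in absolute value.

Let $E_+$ and $E_-$ be the positive and negative parts of $\tilde\vartheta\otimes\tilde\vartheta$, pushed forward by $(x,y)\mapsto(x^2,y^2)$. They have the same mass $\beta\le Ct^2\le1$, and $\int(a+b)\,dE_\pm\le Ct^2/\omega^2=C\lambda t$. Set

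$$\Pi_0=\frac{\delta_{(\lambda,0)}+\delta_{(0,\lambda)}+E_+}{2+\beta},\qquad\Pi_1=\frac{\delta_{(\lambda,\lambda)}+\delta_{(0,0)}+E_-}{2+\beta}.$$

Then $(2+\beta)(\Pi_1-\Pi_0)$ is the pushforward of

$$\vartheta\otimes\vartheta-\tilde\vartheta\otimes\tilde\vartheta=(\vartheta-\tilde\vartheta)\otimes\vartheta+\tilde\vartheta\otimes(\vartheta-\tilde\vartheta).$$

The Fourier transform of $\vartheta-\tilde\vartheta$ vanishes on $[-\omega,\omega]$, so Lemma 10 gives (a).

Take $(a_0,b_0)=(0,10n)$, so that $|\Lambda|\ge10n$. Under $\Pi_0$, Markov's inequality gives, with probability at least $0.99$,

$$\sum_i\min(a_i,b_i)\le CS\lambda t\le10n\alpha.$$

Hence $D_k\le\alpha$.

Under $\Pi_1$, at least $S/4$ of the pairs equal $(\lambda,\lambda)$ with probability at least $0.99$. The sum of minima is then at least $20n(\alpha+\varepsilon)$. Also $\mathbb E(a+b)\le C\lambda$, so $|\Lambda|\le10n+CS\lambda\le20n$ with probability at least $0.99$, because $\alpha+\varepsilon$ is small. Hence $D_k\ge\alpha+\varepsilon$. This proves (b) and the theorem. □
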